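# One Feature for Free: Weight-Independent Regret for Bayesian Optimization with Pretrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

JUMBO (Hakhamaneshi et al., 2021) models one black-box function with two Gaussian Processes (GPs): a *cold* GP on the $d$ inputs and a *warm* GP on $k$ features of a pretrained network. We ask what the cold model is worth when $k<d$ and the warm model is already correct. For Matérn-$\nu$ kernels, we show that the optimal regret is $T^{(1+\theta)/2}$ up to logarithms, where

$$\theta=\max\Big\{\frac{k}{2\nu+d},\ \frac{k-1}{2\nu+k-1}\Big\}.$$

The warm model alone has $k/(2\nu+k)$ in place of $\theta$. The cold model therefore always gives a polynomial improvement, and it is worth up to one whole feature dimension. Our upper bound holds with one constant for all weights of a given architecture, including tanh and ReLU networks. It is matched on an open set of tanh weights. The reason for the improvement is topological: there is a $(k-1)$-dimensional boundary, spanned by a $k$-dimensional surface, such that every deformation of the surface fixing the boundary meets every fibre of the network. We also show that JUMBO's acquisition rule, run with conservative confidence bounds, misses the improvement.

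## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function using few evaluations. When data from related tasks are available, one can train a neural network $h$ on them and model the target as $f=g\circ h$. A narrow feature layer then turns a $d$-dimensional problem into a $k$-dimensional one.

JUMBO (Hakhamaneshi et al., 2021) places a warm GP on these features. It also keeps a cold GP on the raw inputs, as protection against poor features. Its regret analysis, however, assumes that both models are correct. This raises a question: *if the features are right, does the cold model still tell us anything?* Known bounds suggest that it does not. The cold GP has the larger information gain, and dividing the domain between the two GPs does not lower the worst-case exponent.

We show that the cold model lowers the exponent for every network. For a coordinate projection this is easy to see, since $g$ inherits the Sobolev order of $f$. For a general network it is much less clear. Its fibres $h^{-1}(z)$ can be tiny, thin or folded, and they degenerate as the weights vary. On a region of tiny fibres, smoothness in the remaining input directions says almost nothing. Our main result is that such degeneracy can never cost more than a $(k-1)$-dimensional problem does.

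Our contributions are as follows.

- We bound the information gain of the joint model by $T^\theta$, with an extra logarithm when the two terms of $\theta$ coincide. The bound is uniform over the weights and needs no regularity of $g$ (Theorem 1).
- We derive regret $\tilde O(T^{(1+\theta)/2})$ and prove that the exponent is sharp (Theorems 2 and 3).
- We show that JUMBO and other common ways of combining two upper confidence bounds do no better than the warm rate (Theorem 4).

## 2 Background

Let $\mathcal X=[0,1]^d$, $1\le k<d$ and $T\ge2$. A query at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Distances use the maximum norm $|\cdot|$ unless stated otherwise. The constants $c,C>0$ may change from line to line and never depend on $T$.

### 2.1 Gaussian Process Regression

A kernel $\kappa$ has a reproducing kernel Hilbert space (RKHS) with norm $\|\cdot\|_\kappa$. We write $d_\kappa(x,x')=\|\kappa(x,\cdot)-\kappa(x',\cdot)\|_\kappa$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation before round $t$. The variance has the standard variational form

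$$\sigma_t^2(x)=\sup_{u\neq0}\frac{u(x)^2}{\|u\|_\kappa^2+\sum_{i<t}u(x_i)^2}.\tag{1}$$

The cold kernel $\kappa^c$ on $\mathcal X$ and the warm kernel $\kappa^w$ on $\mathbb R^k$ are unit-variance Matérn kernels with fixed length scales and a common smoothness $\nu>0$. Their norms $\|\cdot\|_c$ and $\|\cdot\|_w$ are equivalent to those of $H^{s}(\mathcal X)$, with $s=\nu+d/2$, and of $H^{\nu+k/2}(\mathbb R^k)$ (Wendland, 2004).

### 2.2 Bayesian Optimization

The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. The minimax regret of a class $\mathcal F$ is $\mathcal R_T(\mathcal F)=\inf\sup_{f\in\mathcal F}\mathbb ER_T$, with the infimum taken over algorithms.

**Definition 1** (Maximum information gain; Srinivas et al., 2010).

$$\Psi_T(\kappa;A)=\sup_{x_1,\dots,x_T\in A}\tfrac12\log\det\big(I+[\kappa(x_i,x_j)]_{i,j}\big).$$

If $\kappa(x,x)\le1$, every query sequence satisfies (Srinivas et al., 2010; Kandasamy et al., 2019)

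$$\sum_{t\le T:\,x_t\in A}\sigma_t^2(x_t)\le3\Psi_T(\kappa;A).\tag{2}$$

For a Matérn kernel on an $m$-dimensional cube, $\Psi_T\asymp T^{m/(2\nu+m)}$ (Janz et al., 2026). The minimax regret is $T^{(\nu+m)/(2\nu+m)}$ up to logarithms (Scarlett et al., 2017; Li and Scarlett, 2022).

### 2.3 Cold and Warm Models

Let $h:\mathcal X\to\mathbb R^k$ be a known continuous feature map. Hakhamaneshi et al. assume that $f$ is a sample of both GPs. Equality of the two laws would force $h$ to be injective, which is impossible for $k<d$. We therefore use the RKHS form of their assumptions.

**Assumption 1.** $\|f\|_c\le1$.

**Assumption 2.** $f=g\circ h$ for some $g$ with $\|g\|_w\le1$.

Let $\mathcal F_h$ be the class of functions satisfying both. Let $\mathcal F_h^+\supseteq\mathcal F_h$ be the class obtained by allowing an arbitrary $g$.

**Definition 2** (Tame architecture). A family $(h_\phi)_{\phi\in\mathbb R^p}$ of continuous maps $\mathcal X\to\mathbb R^k$ is *tame* if $(\phi,x)\mapsto h_\phi(x)$ is definable in an o-minimal expansion of the real field.

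By Wilkie (1996), every fixed architecture built from affine layers, products, ReLU, tanh, sigmoid and softmax is tame, with its weights as $\phi$.

## 3 Optimal BO via Tied Kernels

### 3.1 Regression Model

We use a single GP that is as smooth as the cold GP and nearly constant on the fibres of $h$.

**Definition 3.** A kernel $\kappa$ on $\mathcal X$ is *tied to $h$* at horizon $T$ if $\kappa^c-\kappa$ is positive semidefinite and $d_\kappa(x,x')^2\le1/T$ whenever $h(x)=h(x')$.

The first example is the kernel $\kappa^h$ of the closed subspace of cold-RKHS functions that are constant on fibres. Its unit ball is $\mathcal F_h^+$.

The second example needs only finite matrices. Choose a finite set $G\subset\mathcal X$ such that every $x$ has some $p\in G$ with

$$d_{\kappa^c}(x,p)+d_{\kappa^w}(h(x),h(p))\le\frac1{2\sqrt T}.$$

For Lipschitz $h$, a grid of size polynomial in $T$ suffices. Conditioning the two priors to agree on $G$ gives

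$$\kappa^G(x,x')=\kappa^c(x,x')-\kappa^c(x,G)\,(K^c+K^w)^{-1}\kappa^c(G,x'),$$

where $K^c$ and $K^w$ are the Gram matrices of the points of $G$ and of their features. This uses no evaluation of $f$. Lemma 9 shows that $\kappa^G$ is tied and that $\|f\|_{\kappa^G}\le\sqrt2$ on $\mathcal F_h$.

### 3.2 Acquisition Procedure

We use the elimination scheme of Li and Scarlett (2022) with doubling phases. Let $\mathcal A_0$ be a grid of size $T^{O(1)}$ that is $1/T$-dense for $d_{\kappa^c}$. Set $b=\sqrt2+\sqrt{2\log(2T^2|\mathcal A_0|)}$.

> **Algorithm 1.** Input: a tied kernel $\kappa$. For $j=0,1,\dots$, until $T$ queries are spent:
> 1. Reset the GP to its prior.
> 2. Make $2^j$ queries, each at a point of $\mathcal A_j$ with the largest current posterior variance.
> 3. With the resulting $\mu,\sigma$, set $\mathcal A_{j+1}=\{x\in\mathcal A_j:\mu(x)+b\sigma(x)\ge\max_{\mathcal A_j}(\mu-b\sigma)\}$.

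### 3.3 Theoretical Analysis

Recall that $\theta=\max\{k/(2\nu+d),\,(k-1)/(2\nu+k-1)\}$. The first term attains the maximum exactly when $2\nu\ge(k-1)(d-k)$. Put $L_T=\log T$ if $2\nu=(k-1)(d-k)$, and $L_T=1$ otherwise.

**Theorem 1.** *For every tame architecture there is a constant $C$ such that, for all weights $\phi$, all $T\ge 2$ and every kernel $\kappa$ tied to $h_\phi$,*

$$\Psi_T(\kappa;\mathcal X)\le C\,T^\theta L_T.$$

*For $k=1$, a single constant works for all continuous $h$.*

**Theorem 2.** *In the setting of Theorem 1, run Algorithm 1 with $\kappa^h$ on $f\in\mathcal F_h^+$, or with $\kappa^G$ on $f\in\mathcal F_h$. Then, with the same uniformity,*

$$\mathbb ER_T\le C\,T^{(1+\theta)/2}\sqrt{L_T\log T}.$$

Call $h$ *regular* if it is $C^\infty$ near $\mathcal X$ and its Jacobian has rank $k$ somewhere in $\mathcal X$.

**Theorem 3.** *For every regular $h$ there is $c>0$ such that, for all large $T$,*

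$$\Psi_T(\kappa^h;\mathcal X)\ge cT^{a}\qquad\text{and}\qquad\mathcal R_T(\mathcal F_h)\ge cT^{(1+a)/2},$$

*with $a=k/(2\nu+d)$. Every fully connected tanh architecture with hidden widths at least $k$ has a nonempty open set of weights for which these bounds hold with $a=\theta$.*

Thus $\theta$ is the exact worst-case exponent. When $2\nu\ge(k-1)(d-k)$, it is exact for every regular tame network. The table gives the optimal regret exponents for $\nu=5/2$ and $d=9$.

| Features | Cold model | Warm model | Both |
|---|---|---|---|
| $k=1$ | 0.821 | 0.583 | **0.536** |
| $k=2$ | 0.821 | 0.643 | **0.583** |
| $k=4$ | 0.821 | 0.722 | **0.688** |

The idea behind Theorem 1 is clearest for $k=1$. Every curve from a minimizer of $h$ to a maximizer crosses every fibre, so $f$ is determined by its values on any one such curve. We may choose the curve to avoid the places where the Sobolev energy is concentrated. Only its endpoints cannot be moved.

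For general $k$, a surface replaces the curve, and Brouwer's theorem replaces the intermediate value theorem. The movable interior of the surface contributes $k/(2\nu+d)$. Its fixed boundary contributes $(k-1)/(2\nu+k-1)$.

### 3.4 Interpolating Acquisition Functions

Suppose instead that the two GPs are fitted separately to all observations. Let $\alpha_t^\bullet=\mu_t^\bullet+b_t^\bullet\sigma_t^\bullet$ for $\bullet\in\{c,w\}$, with $b_t^c\ge b_t^w\ge1$. Warm quantities are evaluated at $h(x)$. Call a rule *optimistic* if, for every $t$ and $x$,

$$\alpha_t^c(x_t)\ge\alpha_t^c(x)-\tfrac1T\qquad\text{or}\qquad\alpha_t^w(x_t)\ge\min\{\alpha_t^c(x),\alpha_t^w(x)\}-\tfrac1T.\tag{3}$$

This covers maximizing either bound, their minimum, or a convex combination with weights independent of $x$, to accuracy $1/T$.

It also covers JUMBO with any sequence of thresholds. JUMBO scores points by $\alpha^c_t$ on a superlevel set of $\alpha_t^w$ and by $\alpha^w_t$ elsewhere. If $x_t$ and $x$ both lie in that set, the first inequality holds. Otherwise the second holds.

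Let $\mathcal E$ be the event that $|f-\mu_t^\bullet|\le\frac12b_t^\bullet\sigma_t^\bullet$ everywhere, for both GPs and all $t\le T$. It has high probability when the multipliers are at least twice the standard RKHS ones (Abbasi-Yadkori, 2012).

**Theorem 4.** *Let $h$ be regular. There is $c>0$ such that the following hold for all large $T$.*

*(a) There is $f\in\mathcal F_h$ on which every optimistic rule has $R_T\ge cT^{(\nu+k)/(2\nu+k)}$ on $\mathcal E$.*

*(b) For every partition $\mathcal X=\mathcal X_g\cup\bar{\mathcal X}_g$,*

$$\Psi_{\lfloor T/2\rfloor}(\kappa^c;\mathcal X_g)+\Psi_{\lfloor T/2\rfloor}(\kappa^w;h(\bar{\mathcal X}_g))\ge cT^{k/(2\nu+k)}.$$

Since $\theta<k/(2\nu+k)$, part (a) separates these rules polynomially from Algorithm 1. Part (b) concerns the complexity term in JUMBO's fixed-partition bound. No partition lowers its exponent in the worst case over how the rounds are split.

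## 4 Ablations

**Removing the warm norm.** Theorem 2 holds on $\mathcal F_h^+$. Once the cold model is used, the worst-case exponent depends on the warm model only through the fact that $f$ factors through $h$.

**Removing the cold norm.** For a coordinate projection, Assumption 2 alone is the usual $k$-dimensional Matérn problem. The improvement disappears.

**Removing the fixed architecture.** This is harmless for $k=1$. For $k\ge2$ it removes the whole improvement, so the constant in Theorem 1 must depend on the architecture.

**Proposition 5.** *Let $k\ge2$. There is $c>0$ such that, for every large $T$, some continuous semialgebraic $h:\mathcal X\to[0,1]^k$ has $\mathcal R_T(\mathcal F_h)\ge cT^{(\nu+k)/(2\nu+k)}$.*

## 5 Related Work

**Several correct models:** The cold and warm models come from Hakhamaneshi et al. (2021), whose partition bound builds on Kandasamy et al. (2019). Papini et al. (2021) combine several realizable linear representations by taking the smallest upper confidence bound. Theorem 4 covers the GP version of that rule. On $G$, our kernel $\kappa^G$ is the classical parallel sum of $K^c$ and $K^w$ (Anderson and Duffin, 1969).

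**Information gain and regret:** Janz et al. (2026) give the sharp information gain of a single Matérn kernel. Applied to our two models, their result yields the exponent $k/(2\nu+k)$. Ma and Scarlett (2026) show that $\sqrt{T\Psi_T}$ is nearly optimal for general kernels, which leaves the task of computing $\Psi_T$ for a given model. Our algorithm and its analysis follow Li and Scarlett (2022), and our minimax bounds use the bump method of Scarlett et al. (2017). The event $\mathcal E$ and the plan of the proof of Theorem 4(a) parallel the single-GP lower bound of Wang and Zhang (2026).

**Invariance:** The closest precedent for the term $k/(2\nu+d)$ is Tahmasebi and Jegelka (2023). They show that regression of Sobolev functions invariant under a Lie group is governed by the dimension of the quotient. Brown et al. (2024) study BO with known invariances, and Dorn et al. (2026) study GP bandits on quotient spaces. The fibres of a network need not be group orbits. We know of no earlier bound with exponent below $k/(2\nu+k)$ for general networks, even for fixed weights.

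**Tools:** Our adaptive partition is that of Birman and Solomyak (1967). The covering estimate for definable sets is Vitushkin's argument (see Yomdin and Comte, 2004). Our random surfaces are analogues of the pencils of curves of Semmes (1996). Macintyre and Sontag (1993) used o-minimality to obtain weight-independent finiteness results for networks.

## 6 Conclusion

We determined what a correct cold model adds to a correct warm one. It lowers the regret exponent for every network, by up to one feature dimension in the worst case over the weights. Our results assume that $f$ factors exactly through the features. They leave a logarithmic gap in the regret, and they do not quantify how the constant grows with the architecture.

## References

- Abbasi-Yadkori, Y. 2012. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.
- Anderson, W.; Duffin, R. 1969. Series and parallel addition of matrices. *J. Math. Anal. Appl.*
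- Birman, M.; Solomyak, M. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Brown, T.; Cioba, A.; Bogunovic, I. 2024. Sample-efficient Bayesian optimisation using known invariances. *NeurIPS*.
- Dorn, Y.; Chen, C.; Xie, N. 2026. Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524.
- Dupont, T.; Scott, R. 1980. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*
- Hakhamaneshi, K.; Abbeel, P.; Stojanovic, V.; Grover, A. 2021. JUMBO: Scalable multi-task Bayesian optimization using offline data. arXiv:2106.00942.
- Janz, D.; Akhavan, A.; Tsybakov, A. 2026. Maximum effective dimension and information gain. arXiv:2608.24450.
- Kandasamy, K.; Dasarathy, G.; Oliva, J.; Schneider, J.; Póczos, B. 2019. Multi-fidelity Gaussian process bandit optimisation. *JAIR*.
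- Li, Z.; Scarlett, J. 2022. Gaussian process bandit optimization with few batches. *AISTATS*.
- Ma, C.; Scarlett, J. 2026. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Macintyre, A.; Sontag, E. 1993. Finiteness results for sigmoidal "neural" networks. *STOC*.
- Papini, M.; Tirinzoni, A.; Restelli, M.; Lazaric, A.; Pirotta, M. 2021. Leveraging good representations in linear contextual bandits. *ICML*.
- Scarlett, J.; Bogunovic, I.; Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Semmes, S. 1996. Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincaré inequalities. *Selecta Math.*
- Srinivas, N.; Krause, A.; Kakade, S.; Seeger, M. 2010. Gaussian process optimization in the bandit setting. *ICML*.
- Tahmasebi, B.; Jegelka, S. 2023. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.
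- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge.
- Wang, W.; Zhang, X. 2026. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.
- Wendland, H. 2004. *Scattered Data Approximation*. Cambridge.
- Wilkie, A. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*
- Yomdin, Y.; Comte, G. 2004. *Tame Geometry with Application in Smooth Analysis*. Springer.

## Appendix A: Proofs of Theoretical Results

### A.1 Theorem 1

Cubes are closed and axis-parallel, and $\ell(q)$ is the side of $q$. A *load* is an absolutely continuous measure $\omega$ on $\mathcal X$ of mass at most one. Given a load and $\eta\in(0,1)$, a dyadic cube $q\subseteq\mathcal X$ is *heavy* if $\ell(q)^{2\nu}\omega(q)>\eta$, and *light* otherwise.

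The parent of a heavy cube is heavy. The number $H_\delta$ of heavy cubes of side $\delta$ satisfies

$$H_\delta\le\min\{\delta^{-d},\ \delta^{2\nu}/\eta\}.\tag{4}$$

In particular, the maximal light cubes cover $\mathcal X$. Our first lemma reduces information gain to counting heavy cubes.

**Lemma 6.** *Let $\kappa^c-\kappa$ be positive semidefinite and let $A\subseteq\mathcal X$. Suppose that for every load and every $\eta\in(0,1)$ there is a set $Y\subseteq\mathcal X$ such that*

- *$Y$ meets at most $N(\eta)$ heavy cubes, and*
- *every $x\in A$ has some $y\in Y$ with $d_\kappa(x,y)^2\le1/T$.*

*Then, with $C$ depending only on $\kappa^c$,*

$$\Psi_T(\kappa;A)\le C\log T+C\int_0^1\frac{N(\eta)}{\eta+1/T}\,d\eta.$$

*Proof.* For $u\in H^s(\mathcal X)$, define a measure $\omega_u$ as follows. If $s$ is an integer, its density is $\sum_{|\beta|=s}|\partial^\beta u(x)|^2$. Otherwise its density is

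$$\sum_{|\beta|=\lfloor s\rfloor}\int_{\mathcal X}\frac{|\partial^\beta u(x)-\partial^\beta u(y)|^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\,dy.$$

Then $\omega_u(\mathcal X)\le C_0\|u\|_c^2\le C_0\|u\|_\kappa^2$, and $\omega_u(q)$ dominates the squared $H^s(q)$ seminorm.

Apply the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders), the embedding $H^s\subset L^\infty$, and scaling. They give linear maps $P_q$ into a space of polynomials of fixed dimension $D$ with

$$\sup_q|u-P_qu|^2\le C\,\ell(q)^{2\nu}\omega_u(q).\tag{5}$$

Fix $x_1,\dots,x_T\in A$, and let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of their Gram matrix. The nonzero ones are also those of the quadratic form $S(u)=\sum_iu(x_i)^2$ on the RKHS of $\kappa$. Fix $\eta$, and take $m\ge2D(2^dN(\eta)+1)$ with $\lambda_m>0$. Let $E$ be the span of orthonormal eigenfunctions $u_1,\dots,u_m$ for $\lambda_1,\dots,\lambda_m$.

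Apply the hypothesis to the load $\omega=(C_0m)^{-1}\sum_j\omega_{u_j}$. For each $x_i$, choose a corresponding $y_i\in Y$ and a maximal light cube $q_i\ni y_i$. Each $q_i$ either equals $\mathcal X$ or has a heavy parent that meets $Y$. So there are at most $2^dN(\eta)+1$ distinct cubes $q_i$, and

$$E_0=\{u\in E:P_{q_i}u=0\text{ for all }i\}$$

has dimension at least $m/2$.

Put $\Lambda_i(u)=u(x_i)-(P_{q_i}u)(y_i)$. Bessel's inequality, (5) and the lightness of $q_i$ give

$$\sum_{j\le m}\Lambda_i(u_j)^2\le2d_\kappa(x_i,y_i)^2+C\ell(q_i)^{2\nu}\sum_{j\le m}\omega_{u_j}(q_i)\le\frac2T+Cm\eta.$$

On $E_0$ we have $\Lambda_i(u)=u(x_i)$. Hence

$$\frac m2\lambda_m\le\operatorname{tr}(S|_{E_0})\le\sum_i\big\|\Lambda_i|_E\big\|^2\le2+CmT\eta.$$

Set $\lambda_m'=(\lambda_m-4/m)_+$. We have shown that, for a constant $C_1\ge1$,

$$\#\{m:\lambda_m'>C_1T\eta\}\le C(N(\eta)+1).$$

Since $\lambda'_m\le T$,

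$$\sum_m\log(1+\lambda_m)\le\sum_{m\le T}\frac4m+\int_0^T\frac{\#\{m:\lambda'_m>\xi\}}{1+\xi}\,d\xi.$$

Substituting $\xi=C_1T\eta$ proves the lemma. ∎

We next use three facts about o-minimal structures (van den Dries, 1998, Chapters 3–4).

- **(O1)** The domain of a definable map splits into finitely many cells on each of which the map is continuous. A cell in $\mathbb R^m$ is open, or has dimension below $m$ and measure zero.
- **(O2)** Definable maps do not increase dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty definable $Y$.
- **(O3)** The members of a definable family have a uniformly bounded number of connected components.

**Lemma 7.** *For every tame architecture there is $C$ such that each $h=h_\phi$ admits nonempty compact sets $B\subseteq\Sigma\subseteq\mathcal X$ with the following properties.*

*(i) If $\psi:\mathcal X\to\mathcal X$ is continuous and fixes $B$ pointwise, then $\psi(\Sigma)$ meets every nonempty fibre of $h$.*

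*(ii) For $\delta\le1$, the set $B$ is covered by $C\delta^{1-k}$ cubes of side $\delta$. For every cube $Q$ of side $\rho\ge\delta$, the set $\Sigma\cap Q$ is covered by $C(\rho/\delta)^k$ such cubes.*

*For $k=1$, this holds for all continuous $h$ with one constant.*

*Proof.* If $k=1$, let $\Sigma$ be the segment from a minimizer of $h$ to a maximizer, and let $B$ consist of its endpoints. Then (ii) is clear, and (i) is the intermediate value theorem.

In general, let $Z=h(\mathcal X)$. For $z\in Z$, let $\zeta(z)$ be the lexicographically smallest point of $h^{-1}(z)$. Let $U$ be the set of points of $\mathbb R^k$ that have an open neighbourhood contained in $Z$ on which $\zeta$ is continuous. Define the compact sets

$$\Sigma=\overline{\zeta(Z)},\qquad B=\Sigma\setminus h^{-1}(U).$$

Both are definable uniformly in $\phi$. Since $Z$ is compact and $U$ is open, $Z\ne U$, so $B$ is nonempty. By (O1), $\dim(Z\setminus U)\le k-1$. Since $B\subseteq\zeta(Z\setminus U)\cup(\Sigma\setminus\zeta(Z))$, (O2) gives $\dim\Sigma\le k$ and $\dim B\le k-1$.

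For (i), define $\Phi:\mathbb R^k\to\mathbb R^k$ by

$$\Phi(z)=h(\psi(\zeta(z)))\ \text{ for }z\in U,\qquad\Phi(z)=z\ \text{ for }z\notin U.$$

To check continuity, it suffices to consider $z_n\in U$ with $z_n\to z\notin U$. Any limit point $x$ of $\zeta(z_n)$ lies in $\Sigma$ and has $h(x)=z$. So $x\in B$ and $h(\psi(x))=z$. By compactness, $\Phi(z_n)\to z$.

The map $\Phi-\mathrm{id}$ is bounded. For any $w$, Brouwer's theorem on a large ball gives a fixed point of $z\mapsto w+z-\Phi(z)$, so $\Phi$ is onto. A preimage of $w\in U$ must lie in $U$, so $w\in h(\psi(\Sigma))$. If $w\in Z\setminus U$, then $\zeta(w)\in B$ is fixed by $\psi$, and the same conclusion holds.

For (ii), let $Y$ be $B\cap Q$ or $\Sigma\cap Q$, and let $a$ be $k-1$ or $k$ respectively. The projection of $Y$ onto any $a+1$ coordinates is null. So we may translate a grid of mesh $\delta$ until its planes of codimension greater than $a$ all miss $Y$.

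Given a grid cube that meets $Y$, take a face $F$ of least dimension that meets $Y$, allowing the cube itself. Then $Y$ misses the relative boundary of $F$. Hence a connected component of $Y\cap\operatorname{aff}F$ lies in the relative interior of $F$. Each such component accounts for at most $2^d$ cubes. At most $C(\rho/\delta)^a$ grid planes of codimension $0,\dots,a$ meet $Q$. By (O3), each carries a bounded number of components, uniformly in $\phi$ and $Q$. Taking $Q=\mathcal X$ for $B$ completes the proof. ∎

We now move $\Sigma$ at random. Let $\tau(x)=\frac12\operatorname{dist}(x,B)\le\frac12$. For $v$ uniform on $\mathcal X$, put

$$\psi_v(x)=(1-\tau(x))\,x+\tau(x)\,v.$$

This map sends $\mathcal X$ into itself, fixes $B$, and is $2$-Lipschitz.

**Lemma 8.** *If a cube $q$ has side $\delta$ and $\rho=\operatorname{dist}(q,B)\ge\delta$, then*

$$\Pr\{\psi_v(\Sigma)\cap q\ne\emptyset\}\le C(\delta/\rho)^{d-k}.$$

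*Proof.* Since $|\psi_v(x)-x|\le\tau(x)$, the distance from $\psi_v(x)$ to $B$ lies in $[\tau(x),3\tau(x)]$. If $\psi_v(x)\in q$, it also lies in $[\rho,2\rho]$. So any $x\in\Sigma$ that is sent into $q$ belongs to

$$\Sigma_q=\{x\in\Sigma:\tau(x)\ge\rho/3,\ \operatorname{dist}(x,q)\le2\rho\}.$$

This set does not depend on $v$. By Lemma 7(ii), it contains a $\delta$-net of at most $C(\rho/\delta)^k$ points.

If $\psi_v(\Sigma)$ meets $q$, some net point is sent into the concentric cube of side $5\delta$. The image of each net point is uniform on a cube of side at least $\rho/3$. So for each net point this has probability at most $(15\delta/\rho)^d$. A union bound finishes the proof. ∎

**Proof of Theorem 1.** Fix a load and $\eta\in(0,1)$. Let $e_\delta$ be the expected number of heavy cubes of side $\delta$ that meet $\psi_v(\Sigma)$.

At most $C\delta^{1-k}$ dyadic cubes of side $\delta$ lie within distance $\delta$ of $B$. For $\delta\le\rho\le1$, at most $C\rho^{1-k}(\rho/\delta)^d$ of them lie at a distance in $[\rho,2\rho)$. By Lemma 8, the latter contribute at most $C\rho\delta^{-k}$ to $e_\delta$. Sum over dyadic $\rho<r$, and apply Lemma 8 to the remaining heavy cubes. This gives

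$$e_\delta\le C\big(r\delta^{-k}+H_\delta(\delta/r)^{d-k}\big)\qquad\text{for all }r\in[\delta,1].\tag{6}$$

Put $\delta_1=\eta^{1/(2\nu+d)}$ and $\delta_2=\eta^{1/(2\nu+k-1)}$, so that $\delta_2<\delta_1$. We sum over dyadic $\delta$ in three ranges.

*Coarse scales, $\delta\ge\delta_1$.* Taking $r=1$ and using (4) gives $e_\delta\le C\delta^{-k}$. The sum is at most $C\delta_1^{-k}=C\eta^{-k/(2\nu+d)}$.

*Fine scales, $\delta\le\delta_2$.* Here $e_\delta\le H_\delta\le\delta^{2\nu}/\eta$. The sum is at most $C\delta_2^{1-k}=C\eta^{-(k-1)/(2\nu+k-1)}$.

*Intermediate scales.* The choice $r=(\delta^{2\nu+d}/\eta)^{1/(d-k+1)}$ lies in $[\delta,1]$. By (4) and (6),

$$e_\delta\le Cr\delta^{-k}=C\big(\delta^{\,2\nu-(k-1)(d-k)}/\eta\big)^{1/(d-k+1)}.$$

This bound is a power of $\delta$, with endpoint values $C\delta_1^{-k}$ and $C\delta_2^{1-k}$. If the power is nonzero, the sum is geometric and is at most $C\eta^{-\theta}$. If it is zero, the sum is at most $C\eta^{-\theta}\log(e/\eta)$.

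So for some $v$, the set $Y=\psi_v(\Sigma)$ meets at most $N(\eta)=C\eta^{-\theta}$ heavy cubes, with an extra factor $\log(e/\eta)$ in the critical case. By Lemma 7(i), $Y$ meets every fibre. Since $\kappa$ is tied, Lemma 6 applies with $A=\mathcal X$. As $0<\theta<1$, its integral is at most $CT^\theta L_T$. The map $h$ entered the constants only through Lemma 7(ii). ∎

### A.2 Theorem 2

**Lemma 9.** *The kernel $\kappa^G$ is tied to $h$, and $\|f\|_{\kappa^G}\le\sqrt2$ for $f\in\mathcal F_h$.*

*Proof.* In the direct sum of the cold and warm spaces, let $W=\{(u,g):u=g\circ h\text{ on }G\}$. This is the orthogonal complement of the vectors $(\kappa^c(p,\cdot),-\kappa^w(h(p),\cdot))$, $p\in G$, whose Gram matrix is $K^c+K^w$. Hence $\kappa^G$ is the Gram kernel of the projections of $(\kappa^c(x,\cdot),0)$ onto $W$.

It follows that $\kappa^c-\kappa^G$ is positive semidefinite and that

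$$\|u\|_{\kappa^G}^2=\min\{\|u\|_c^2+\|g\|_w^2:(u,g)\in W\}.$$

This gives the norm bound. If $(u,g)\in W$ has norm at most one, the choice of $G$ gives $|u-g\circ h|\le1/(2\sqrt T)$ everywhere. So $|u(x)-u(x')|\le T^{-1/2}$ whenever $h(x)=h(x')$. ∎

**Proof of Theorem 2.** In both cases $|f|\le1$ and $\|f\|_\kappa\le\sqrt2$. Given the earlier phases, the queries of a phase do not depend on its noise. Write its posterior mean as $\mu(x)=\sum_ia_iy_i$, where the $y_i$ are its observations. Then

$$\sigma^2(x)=\Big\|\kappa(x,\cdot)-\sum_ia_i\kappa(x_i,\cdot)\Big\|_\kappa^2+\sum_ia_i^2.$$

So $\mu(x)-f(x)$ is Gaussian, with bias at most $\sqrt2\sigma(x)$ and variance at most $\sigma^2(x)$. By a union bound, with probability at least $1-1/T$ we have $|\mu-f|\le b\sigma$ on $\mathcal A_0$ after every completed phase.

On this event the best grid point is never eliminated. Variances decrease within a phase, and each query maximizes the variance. By (2), after phase $j$ we have $\max_{\mathcal A_j}\sigma^2\le3\Psi_T/2^j$, where $\Psi_T=\Psi_T(\kappa;\mathcal X)$. Each point of $\mathcal A_{j+1}$ therefore has regret at most $1/T+4b\sqrt{3\Psi_T/2^j}$.

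Summing over phases gives $\mathbb ER_T\le C+Cb\sqrt{T\Psi_T}$. Now apply Theorem 1 and $b\le C\sqrt{\log T}$. ∎

### A.3 Theorem 3

In A.3 and A.4, constants may depend on $h$. Fix a smooth radial bump $\varphi$, with the same profile in every dimension. It satisfies $0\le\varphi\le1$ and $\varphi(0)=1$, and it vanishes outside the open Euclidean unit ball. For $\delta\le1$, translates of $\varphi(\cdot/\delta)$ have Matérn norm at most $C\delta^{-\nu}$.

**Lemma 10.** *Let $f_1,\dots,f_M$ take values in $[0,\epsilon]$. Suppose that each attains $\epsilon$ and that no two are nonzero at the same point.*

*(i) If $M\ge4$ and $\epsilon^2T\le M/4$, then $\mathcal R_T(\{f_1,\dots,f_M\})\ge\epsilon T/2$.*

*(ii) If $\|\sum_ia_if_i\|_\kappa\le\|a\|_2$ for all $a$, and $A$ contains a maximizer of each $f_i$, then $\Psi_T(\kappa;A)\ge\frac M2\log(1+\epsilon^2\lfloor T/M\rfloor)$.*

*Proof.* (i) Let $n_i$ count the queries at which $f_i\ne0$. Under $f=0$, some $i$ has $\mathbb E_0n_i\le T/M$. The Kullback–Leibler divergence from the law under $0$ to the law under $f_i$ is then at most $\epsilon^2T/(2M)\le1/8$. Pinsker's inequality gives $\mathbb E_{f_i}n_i\le T/M+T/4\le T/2$. Every other query costs $\epsilon$.

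(ii) The hypothesis implies that $\kappa-\sum_if_i\otimes f_i$ is positive semidefinite. Query each maximizer $\lfloor T/M\rfloor$ times. ∎

We will use one norm estimate repeatedly. Suppose the $f_i$ in Lemma 10 are smooth and each is supported on a set of volume at most $V$. Suppose their derivatives of order $j\le\lceil s\rceil$ are bounded by $C\epsilon\delta^{-j}$, where $\delta\le1$. Disjointness gives $\|\sum a_if_i\|_{H^j}\le C\epsilon\delta^{-j}V^{1/2}\|a\|_2$ for integer $j\le\lceil s\rceil$. Interpolating between $j=0$ and $j=\lceil s\rceil$ gives

$$\Big\|\sum_ia_if_i\Big\|_c\le C\epsilon\,\delta^{-s}V^{1/2}\|a\|_2.\tag{7}$$

**Proof of Theorem 3.** *The interior term.* The image of a regular $h$ has nonempty interior. By Sard's theorem and compactness of the critical set, it contains a cube $Q_0$ of side at most one that consists of regular values. Covering $h^{-1}(Q_0)$ by finitely many submersion charts gives

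$$\operatorname{vol}h^{-1}(Q\cap Q_0)\le C\ell(Q)^k\quad\text{for every cube }Q.\tag{8}$$

Let $\delta=T^{-1/(2\nu+d)}$. Choose $M\asymp\delta^{-k}$ disjoint cubes of side $2\delta$ in $Q_0$, with centres $z_i$. Put

$$g_i=\epsilon\varphi((\cdot-z_i)/\delta),\qquad f_i=g_i\circ h,\qquad\epsilon=c_1\delta^{s-k/2}.$$

Since $s-k/2>\nu$, we have $\|g_i\|_w\le Cc_1$. By (8) and (7) with $V=C\delta^k$, we have $\|\sum a_if_i\|_c\le Cc_1\|a\|_2$. Moreover $\epsilon^2T=c_1^2\delta^{-k}$. For a small constant $c_1$, all $f_i$ lie in $\mathcal F_h$ and both parts of Lemma 10 apply, with $\kappa=\kappa^h$. They give information gain $cM$ and regret $c\sqrt{MT}$, with $M\asymp T^{k/(2\nu+d)}$.

*The boundary term.* Let

$$h_0(x)=(x_1,\dots,x_{k-1},\,x_k+\dots+x_d),\qquad F=\{p\in\mathcal X:p_k=\dots=p_d=0\}.$$

Coordinates in $\mathcal X$ are nonnegative, so $|h_0(x)-h_0(p)|\ge|x-p|$ for $x\in\mathcal X$ and $p\in F$.

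Give the network zero biases, first weight matrix $\xi h_0$, and identity matrices afterwards, all padded with zeros. Then $h_\phi/\xi\to h_0$ in $C^1(\mathcal X)$ as $\xi\downarrow0$. So for a fixed small $\xi$, the set of weights for which $h_\phi/\xi-h_0$ has Lipschitz constant below $1/2$ is nonempty and open. For these weights $h=h_\phi$ is regular, and

$$|h(x)-h(p)|\ge\tfrac\xi2|x-p|\qquad(x\in\mathcal X,\ p\in F).\tag{9}$$

For $k=1$ the interior term already equals $\theta$. For $k\ge2$, let $\delta=T^{-1/(2\nu+k-1)}$. Choose $M\asymp\delta^{1-k}$ points $p_i\in F$ at mutual distance greater than $4\delta/\xi$. Define $g_i$ and $f_i$ as above, now with $z_i=h(p_i)$ and $\epsilon=c_1\delta^\nu$.

By (9), $f_i$ is supported within distance $2\delta/\xi$ of $p_i$. So the supports are disjoint, and (7) with $V=C\delta^d$ gives $\|\sum a_if_i\|_c\le Cc_1\|a\|_2$. Also $\|g_i\|_w\le Cc_1$ and $\epsilon^2T=c_1^2\delta^{1-k}$. Lemma 10 gives both bounds with $a=(k-1)/(2\nu+k-1)$. Taking the better of the two constructions gives $a=\theta$. ∎

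### A.4 Theorem 4

**Lemma 11.** *If $A\subseteq\mathcal X$ is compact and $\operatorname{vol}A<V$, then*

$$\Psi_T(\kappa^c;A)\le CV^{2\nu/(2\nu+d)}T^{d/(2\nu+d)}+C_{A,V}\log T,$$

*where $C$ does not depend on $A$ or $V$. The same holds for $\kappa^w$ on a unit cube, with $k$ in place of $d$.*

*Proof.* For all small $\delta$, at most $V\delta^{-d}$ dyadic cubes of side $\delta$ meet $A$. By (4), the number of heavy cubes that meet $A$ is at most

$$C_{A,V}+\sum_{\delta\text{ dyadic}}\min\{V\delta^{-d},\delta^{2\nu}/\eta\}\le C_{A,V}+CV^{2\nu/(2\nu+d)}\eta^{-d/(2\nu+d)}.$$

Apply Lemma 6, which holds in every dimension, with $Y=A$. ∎

**Proof of Theorem 4.** (a) Put $\delta_c=T^{-1/(2\nu+d)}$, $\delta_w=T^{-1/(2\nu+k)}$ and $\epsilon_\bullet=\delta_\bullet^\nu$. Note that $\epsilon_w\le\epsilon_c$.

Fix any history before a round $t\le T$, and draw $x'$ uniformly from $h^{-1}(Q_0)$. The expected number of past queries within $\delta_c$ of $x'$ is at most $CT\delta_c^d=C\epsilon_c^{-2}$. By (8), the expected number whose feature lies within $\delta_w$ of $h(x')$ is at most $CT\delta_w^k=C\epsilon_w^{-2}$. By Markov's inequality, some $x'$ satisfies both bounds with $3C$ in place of $C$. Inserting bumps of radii $\delta_c$ and $\delta_w$ into (1) gives a constant $c_2>0$ with

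$$\sigma_t^c(x')\ge c_2\epsilon_c\quad\text{and}\quad\sigma_t^w(x')\ge c_2\epsilon_w.\tag{10}$$

Let $Q_r\subset Q_0$ be a cube with centre $z_0$ and side $2r$, where $r$ is a small constant fixed below. Let $A=h^{-1}(Q_r)$ and

$$f=\epsilon\,\varphi((h-z_0)/r),\qquad\epsilon=c_2\epsilon_w/8.$$

For large $T$, we have $f\in\mathcal F_h$ and $1/T\le\epsilon$. On $\mathcal E$,

$$\tfrac12b_t^\bullet\sigma_t^\bullet\le\alpha_t^\bullet\le\epsilon+\tfrac32b_t^\bullet\sigma_t^\bullet.$$

Apply (3) with $x=x'$, and use (10) and $b_t^c\epsilon_c\ge b_t^w\epsilon_w$. For at least one $\bullet\in\{c,w\}$ we get

$$\tfrac32b_t^\bullet\sigma_t^\bullet(x_t)\ge\tfrac12b_t^\bullet c_2\epsilon_\bullet-2\epsilon\ge\tfrac14b_t^\bullet c_2\epsilon_\bullet.$$

So in every round, $\sigma_t^c(x_t)\ge c_2\epsilon_c/6$ or $\sigma_t^w(x_t)\ge c_2\epsilon_w/6$. By (2), (8) and Lemma 11,

$$\begin{aligned}\#\{t:x_t\in A\}&\le C\epsilon_c^{-2}\Psi_T(\kappa^c;A)+C\epsilon_w^{-2}\Psi_T(\kappa^w;Q_r)\\&\le C\big(r^{2\nu k/(2\nu+d)}+r^{2\nu k/(2\nu+k)}\big)T+o(T),\end{aligned}$$

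with $C$ independent of $r$. Fix $r$ so that this is at most $T/2$ for large $T$. Each query outside $A$ costs $\epsilon$. Hence $R_T\ge\epsilon T/2=cT^{(\nu+k)/(2\nu+k)}$.

(b) Choose $M\asymp\delta_w^{-k}$ inputs whose features are $\delta_w$-separated points of $Q_0$. Since $h$ is Lipschitz, the inputs are $c\delta_w$-separated. At least half of them lie in one part of the partition.

If that part is $\mathcal X_g$, place disjoint bumps of radius $c\delta_w$ and height $c_1\delta_w^\nu$ at those inputs. Otherwise place such bumps at their features. For small $c_1$, estimate (7), or its analogue on $\mathbb R^k$, verifies the hypothesis of Lemma 10(ii). The corresponding information gain is at least $cM$. ∎

### A.5 Proposition 5

**Proof of Proposition 5.** Let $\delta=T^{-1/(2\nu+k)}$ and $M\asymp\delta^{-k}$. Choose $M$ disjoint closed Euclidean balls of radius $2\delta$ in $\mathcal X$, with centres $p_i$. Choose $M$ such balls in $[0,1]^k$, with centres $z_i$.

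Since $k\ge2$, there are piecewise linear paths $\gamma_i:[0,2]\to[0,1]^k$ with three properties:

- $\gamma_i(t)=z_i+t\delta e_1$ for $t\le1$;
- for $t\ge1$, the path avoids every open ball of radius $\delta$ about a point $z_j$;
- $\gamma_i(2)=0$.

Define $h(x)=\gamma_i(\|x-p_i\|_2/\delta)$ on the $i$-th input ball, and $h=0$ elsewhere. This map is continuous and semialgebraic.

For $g_i=\epsilon\varphi((\cdot-z_i)/\delta)$, we have exactly $g_i\circ h=\epsilon\varphi((\cdot-p_i)/\delta)$. Take $\epsilon=c_1\delta^\nu$, with $c_1$ small and independent of $T$. Then these functions lie in $\mathcal F_h$ and $\epsilon^2T\le M/4$. Lemma 10(i) gives regret at least $\epsilon T/2=cT^{(\nu+k)/(2\nu+k)}$. ∎
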